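\documentclass[conference,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lambdavec}{\boldsymbol\lambda}
\newcommand{\ipb}{\overline{\sigma}}

\begin{document}

\title{A Short Proof of the Timelock Bribing Theorem\\ for Censor-Only Blockchain Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A timelock protects funds only if miners are unwilling to censor a transaction until the timelock expires. Avarikioti, Fuchsbauer, Keer, Maffei and Regen determined when each rational miner starts censoring, and how likely censoring is to succeed. In their setting, leaders are unpredictable, miners do not fork, part of the hashrate may be myopic, the bribe is the fee of the timelocked transaction, and indifferent miners do not censor.

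We give a simpler proof of this theorem in full. We define one scalar sequence, without reference to strategies, and show by a two-case induction that it determines optimal play. The censoring probability is a term of the sequence, and the switching times are the indices at which it crosses fixed thresholds.

We also shorten the proof of the same authors' composition theorem, for additive execution functions and constant composition maps. Finally, for timelocks of at least two blocks and myopic hashrate at most $1/3$, we find the largest bribe that fails against every hashrate distribution without a majority miner.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Payment channels such as those of the Lightning Network~\cite{lightning} give an honest party a window of $T$ blocks in which to get a transaction on-chain. Once the window closes, the counterparty may spend the same funds. This invites \emph{timelock bribing}~\cite{nadahalli,madhtlc}: the counterparty announces its own transaction early, with a large fee, and hopes that miners will wait for it. Whether waiting pays for one miner depends on whether the others wait too.

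Avarikioti et al.~\cite{source} solve this game as part of their composable framework for blockchain incentives. Their Theorem~4.7, which we call the \emph{timelock bribing theorem}, gives the optimal strategy of every miner and the exact censoring probability, for an arbitrary hashrate distribution. We regard it as their main theorem. It has the longest proof in that paper, and both their concrete safe timelocks and their payment channel analyses rest on it.

The original proof~\cite[App.~F.4]{source} first studies the \emph{shape} of optimal play. It shows by induction that each miner switches only once from including to censoring. It then derives the gain of a censoring miner, and shows by another induction that larger miners switch earlier. Only then does it compute the switching times, miner by miner, and from them the censoring probability. We know of no other proof of the full statement.

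\subsection{Our Contributions}

We reverse this order and \emph{start from the censoring probability}. Let $f_1$ be the honest fee, $f_2$ the bribe, and $\lambda_1,\ldots,\lambda_m$ the hashrates of the rational miners. Put
\[
q_0=1,\qquad q_{r+1}=q_r\sum_{j\geq1:\ \lambda_jf_2q_r>f_1}\lambda_j .
\]
A miner only ever compares its future gain with $f_1$, so the value of that gain is irrelevant when it is below $f_1$. We show that, with $r$ rounds to go, the gain of miner $j$ and the number $\lambda_jf_2q_r$ \emph{agree once both are rounded up to at least $f_1$}. This invariant takes a few lines to check, and it is the only game-theoretic step.

The two structural facts above then need no argument of their own. Miners switch once because $q_r$ is non-increasing, and larger miners switch earlier because $\lambda_jf_2q_r$ grows with $\lambda_j$. The censoring probability is $q_T$. One two-sided inequality recovers the logarithmic formula of~\cite{source} for the switching times. It also covers miners who switch in the same round, a case that the original derivation does not discuss.

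\subsubsection*{\textbf{Summary of Contributions}}
\begin{itemize}[leftmargin=*]
\item We prove the timelock bribing theorem at full strength, in the model of~\cite{source} and with its tie-breaking (Theorem~\ref{thm:main}). The proof uses no result from~\cite{source}.
\item We reduce the general composition theorem of~\cite{source}, for additive execution functions and constant composition maps, to a sum of two inequalities (Theorem~\ref{thm:composition}).
\item We apply the sequence $(q_r)$ to a question treated only informally in~\cite{source}. Let $T\geq2$, fix a myopic hashrate $\lambda_0\leq1/3$, and exclude majority miners. Then censoring has probability zero for all hashrate distributions exactly when $f_2\leq(2-\lambda_0)(1-\lambda_0)^{-T}f_1$ (Theorem~\ref{thm:worst}).
\end{itemize}

\subsubsection*{\textbf{Paper Organisation}}
Section~\ref{sec:model} recalls the games we need, and Section~\ref{sec:composition} treats composition. Section~\ref{sec:timelock} presents the main theorem and its application. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{app:proofs}. The proof of the main theorem consists of Appendices~\ref{proof:rule} and~\ref{proof:main}, and needs only the model of Section~\ref{subsec:blockchain}.

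\section{Model}
\label{sec:model}

All notions in this section are from~\cite{source}, specialised to what the theorems require. We write $x\vee y$ for $\max\{x,y\}$.

\subsection{The Blockchain Game}
\label{subsec:blockchain}

We consider the Unpredictable Censor-Only Blockchain Game (U-COBG) induced by two conflicting transactions. Miners choose what to put in their blocks, but never fork or withhold them.

\begin{definition}[U-COBG with a timelocked bribe]
\label{def:game}
The game is specified by an integer timelock $T>0$, fees $0\leq f_1<f_2$, and a hashrate distribution $\lambdavec=(\lambda_j)_{j=0}^m$ with $m\geq1$, $\lambda_0\geq0$, $0<\lambda_1\leq\ldots\leq\lambda_m$ and $\sum_j\lambda_j=1$.

\smallskip\noindent\textbf{Gameplay.} Two transactions $x_1,x_2$ are public from round $0$, and at most one can be included. Transaction $x_1$ is valid at once, and $x_2$ from round $T$ on. In each round every miner proposes a block. A \emph{leader} is then drawn independently according to $\lambdavec$, and its block is appended. The leader who includes $x_i$ earns $f_i$. There is no other income.

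\smallskip\noindent\textbf{Miners.} Miner $0$ is \emph{myopic}: it includes the valid transaction with the highest fee. Miners $1,\ldots,m$ are \emph{rational}: each maximises its expected fee.
\end{definition}

We call $x_1$ \emph{pending} while neither transaction has been included, and write $C$ for the event that $x_2$ is included. A proposal matters only if its author is drawn, so we may let the leader choose its block after the draw. A strategy profile is \emph{optimal} if it results from backward induction: after every history, a rational leader maximises its expected fee given the later play, and includes a transaction when indifferent.

\begin{remark}[Solution concept]
This is how optimal play is computed in~\cite[App.~F.4]{source}, where a miner censors only if that is strictly better. The general framework of~\cite{source} speaks of iterated removal of weakly dominated strategies, and backward induction is such a removal, up to ties. Indeed, suppose that play after round $t$ is already fixed to be optimal. Change the round-$t$ block of miner $j$ at some history to the optimal one. Whatever the others do up to round $t$, this adds to $j$'s payoff a non-negative gain times the probability that $j$ leads round $t$ after that history. Every discarded strategy is thus weakly dominated by one that is kept, or has the same payoffs for its owner.
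\end{remark}

\subsection{The Application Game}
\label{subsec:application}

A protocol $\Pi$ has a set $N$ of participants and runs on a blockchain with miner set $M$. For each parameter $p\in\mathcal P$, it has a set $\Sigma^p$ of strategy profiles and an \emph{intended protocol behaviour} (IPB) $\ipb^p\in\Sigma^p$. A profile determines which transactions are posted. The block behaviour $\beta$ orders them, and the execution function $\omega$ turns the ordering into balances. We only need the resulting expected utilities $u_i^p:\Sigma^p\to\mathbb R$, for $i\in N\cup M$. For a set $K$ of players, write $u_K^p=\sum_{i\in K}u_i^p$.

\begin{definition}[Incentive compatibility]
\label{def:ic}
A \emph{collusion reduction} is a map $\eta:N\cup M\to N\cup M$ that fixes every miner. Its non-empty fibres are called \emph{coalitions}. The protocol is \emph{incentive-compatible (IC)} if
\[
u_K^p(\sigma)\leq u_K^p(\ipb^p)
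\]
for every $p$, every coalition $K$ of every collusion reduction, and every $\sigma\in\Sigma^p$ that agrees with $\ipb^p$ outside $K$.\footnote{Definition~3.10 of~\cite{source} first describes IC as an equilibrium condition after removal of weakly dominated strategies, and then spells it out as this inequality. The inequality is also what the composition proof in~\cite{source} establishes.}
\end{definition}

\section{Composition}
\label{sec:composition}

Let $\Pi_1$ and $\Pi_2$ be protocols with disjoint transaction sets, participants $N_1,N_2$, and parameter sets $\mathcal P,\mathcal Q$. We mark the components of $\Pi_k$ with a subscript $k$, and set $u_{k,i}=0$ for $i\notin N_k\cup M$.

\begin{definition}[$\mathbf g$-composition]
Let $\mathbf g=(g_p)_{p\in\mathcal P}$ with $g_p:\Sigma_1^p\to\mathcal Q$. The \emph{$\mathbf g$-composition} has participants $N_1\cup N_2$. Its profiles for parameter $p$ are the tuples $\sigma=(\sigma_1,(\sigma_{2,\tau})_{\tau\in\Sigma_1^p})$ with $\sigma_1\in\Sigma_1^p$ and $\sigma_{2,\tau}\in\Sigma_2^{g_p(\tau)}$. Such a profile posts the transactions of $\sigma_1$ and of $\sigma_{2,\sigma_1}$. The IPB is $(\ipb_1^p,(\ipb_2^{g_p(\tau)})_\tau)$. The execution function is \emph{additive} if utilities in compositions always satisfy
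\begin{equation}
\label{eq:additive}
u_i^p(\sigma)=u_{1,i}^p(\sigma_1)+u_{2,i}^{g_p(\sigma_1)}(\sigma_{2,\sigma_1}).
\end{equation}
\end{definition}

The following is Theorem~3.14 of~\cite{source}.

\begin{theorem}[Appendix~\ref{proof:composition}]
\label{thm:composition}
Let $\Pi_1$ and $\Pi_2$ be IC with respect to $\beta$ and an additive $\omega$. If every $g_p$ is constant, then their $\mathbf g$-composition is IC.
\end{theorem}

The original proof projects a whole collusion reduction onto each player set, relabelling coalitions through auxiliary injections. We avoid this by taking one coalition at a time and intersecting it with the two player sets.

\section{Case Study: Timelock Bribing}
\label{sec:timelock}

\subsection{Optimal Play}

In the game of Definition~\ref{def:game}, let $\ell$ be the number of rational miners with $\lambda_j\leq f_1/f_2$, and let $S_j=\sum_{k=j}^m\lambda_k$. Set $\rho_0=\ldots=\rho_\ell=0$, and for $j=\ell+1,\ldots,m$ set
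\begin{multline}
\label{eq:rho}
\rho_j=\ceil{\rho_{j-1}}+\frac{1}{\log S_j}\Big(\log\frac{f_1}{\lambda_jf_2}\\
-\sum_{i=\ell+1}^{j-1}\big(\ceil{\rho_i}-\ceil{\rho_{i-1}}\big)\log S_i\Big).
\end{multline}
If $f_1=0$ or $S_{\ell+1}=1$, this formula is undefined, and we read $\rho_j=\infty$ for all $j\geq1$. The same reading is used in~\cite[App.~C]{source}. We can now state Theorem~4.7 of~\cite{source}.

\begin{theorem}[Appendix~\ref{proof:main}]
\label{thm:main}
The game of Definition~\ref{def:game} has a unique optimal profile. In it, miner $j\geq1$ includes $x_1$ in rounds $t<t_j^*:=T-\ceil{\rho_j}$. In rounds $t\geq t_j^*$ it censors $x_1$, and in round $T$ it includes $x_2$.

Moreover, $P(C)=0$ if $T>\ceil{\rho_m}$. If $\ceil{\rho_{j-1}}<T\leq\ceil{\rho_j}$, then
\begin{equation}
\label{eq:prob}
P(C)=S_j^{\,T-\ceil{\rho_{j-1}}}\prod_{i=1}^{j-1}S_i^{\,\ceil{\rho_i}-\ceil{\rho_{i-1}}}.
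\end{equation}
\end{theorem}

Behind these formulas lies a simple rule. Write $\lambda(\Gamma)=\sum_{j\in\Gamma}\lambda_j$. Starting from $q_0=1$, define
\begin{equation}
\label{eq:q}
\Gamma_r=\{j\geq1:\lambda_jf_2q_r>f_1\},\qquad q_{r+1}=\lambda(\Gamma_r)\,q_r .
\end{equation}

\begin{lemma}[Appendix~\ref{proof:rule}]
\label{lem:rule}
There is a unique optimal profile. In it, while $x_1$ is pending, the miners who censor in round $T-r-1$ are exactly those in $\Gamma_r$, for $0\leq r<T$, and every miner includes $x_2$ in round $T$. Consequently, $P(C)=q_T$.
\end{lemma}

\noindent\textbf{Example.} Take the distribution $\lambdavec=\frac1{10}(2,1,3,4)$ with $f_2=25f_1$, as in~\cite{source}. The three rational miners belong to $\Gamma_r$ while $q_r$ exceeds $2/5$, $2/15$ and $1/10$, respectively. Hence $q_r$ is multiplied by $0.8$ five times, then by $0.7$ three times, then by $0.4$ once, and then by $0$. The values $\ceil{\rho_j}$ are $5,8,9$, and $T=8$ gives $P(C)=0.8^5\cdot0.7^3\approx0.11$.

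\subsection{The Worst-Case Hashrate Distribution}

A protocol designer rarely knows $\lambdavec$. It is argued informally in~\cite[App.~B]{source} that, for a given $\lambda_0$ and without a majority miner, two rational miners of equal size require the longest timelock. Lemma~\ref{lem:rule} gives the exact answer.

\begin{theorem}[Appendix~\ref{proof:worst}]
\label{thm:worst}
Let $T\geq2$, $0\leq\lambda_0\leq1/3$ and $0<f_1<f_2$. Write $a=1-\lambda_0$ and $\kappa=f_2/f_1$. Then $P(C)=0$ for all distributions with myopic hashrate $\lambda_0$ and $\lambda_m\leq1/2$ if and only if
\[
\kappa\leq(1+a)\,a^{-T}.
\]
For larger $\kappa$, the distribution $\big(\lambda_0,\frac{a^2}{1+a},\frac{a}{1+a}\big)$ has $P(C)>0$.
\end{theorem}

For the equal split $(\lambda_0,\frac a2,\frac a2)$, recursion~\eqref{eq:q} gives $P(C)=0$ exactly when $\kappa\leq2a^{-T}$. So for $0<\lambda_0\leq1/3$, the equal split is \emph{not} always the worst case. It is off by at most one block, since $2a^{-T}\leq(1+a)a^{-(T+1)}$. For $\lambda_0=0.02$ and $T=144$, the exact bound is about $36.3$, against $36.7$ for the equal split. This confirms the safe ratio of $36$ reported in~\cite{source}.

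\section{Related Work}
\label{sec:related}

\textit{Timelock bribing.}
Winzer et al.~\cite{winzer} studied temporary censorship paid for through smart contracts. Nadahalli et al.~\cite{nadahalli} considered bribes paid as the fee of a timelocked transaction, and theirs is the closest precursor of Theorem~\ref{thm:main}. They separate weak from strong miners at the fee-to-bribe ratio, and obtain safe timelocks by iterated removal of dominated strategies. The idea of weighing the fee against a miner's discounted share of the bribe is already present in their work. Tsabary et al.~\cite{madhtlc} use backward induction in the regime where the bribe is large enough for all miners to wait. Later work examines further payment channel constructions~\cite{suborn} and bribes backed by forking threats~\cite{bribefork}.

\textit{The composable framework.}
The model and the statements of Theorems~\ref{thm:composition} and~\ref{thm:main} are due to Avarikioti et al.~\cite{source}. Their proof already counts time backwards from the deadline, uses the one-round recursion for expected gains, and writes the gain of a censoring miner as a product of hashrates. That equilibria of independent games add up is folklore, and it is the idea behind both their proof of Theorem~\ref{thm:composition} and ours.

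\textit{This work.}
Our contribution is to define that product autonomously, by~\eqref{eq:q}, and to tie it to the gains of \emph{all} miners through one truncated invariant. This removes the structural analysis of optimal strategies. To our knowledge, Theorem~\ref{thm:worst} is new.

\section{Conclusion}
\label{sec:conclusion}

In the unpredictable censor-only game with a timelocked fee as bribe, optimal play is governed by a single non-increasing sequence. Strategies, switching times and the censoring probability can all be read off from it. The argument relies on the bribe being paid to one miner in one round. It would be interesting to find a similar invariant for bribes spread over several blocks, or for locally predictable leader schedules.

\appendices

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:composition}}
\label{proof:composition}

The coalitions are exactly the non-empty sets containing at most one miner. Indeed, a collusion reduction never merges two miners. Conversely, given such a set, map it to its miner (or to any member, if it has none) and fix all other players.

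Fix $p$, and let $q$ be the value of $g_p$. Let $\sigma$ agree with the IPB $\ipb$ of the composition outside a coalition $K$. For $k=1,2$, the set $K_k=K\cap(N_k\cup M)$ is empty or a coalition of $\Pi_k$. Also, $\sigma_1$ agrees with $\ipb_1^p$ outside $K_1$, and $\sigma_{2,\sigma_1}$ agrees with $\ipb_2^q$ outside $K_2$. By~\eqref{eq:additive} and the IC of both protocols,
\begin{align*}
u_K^p(\sigma)&=u_{1,K_1}^p(\sigma_1)+u_{2,K_2}^q(\sigma_{2,\sigma_1})\\
&\leq u_{1,K_1}^p(\ipb_1^p)+u_{2,K_2}^q(\ipb_2^q)=u_K^p(\ipb).\tag*{\qed}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:rule}}
\label{proof:rule}

From round $T$ on, every leader includes $x_2$ if it can, since no miner can earn more than $f_2$. Let $g_j(r)$ be the expected fee of miner $j\geq1$ under optimal play, when $x_1$ is pending at the start of round $T-r$. We show by induction on $r$ that optimal play from that round on is as stated, so that $g_j(r)$ does not depend on the history, and that
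\begin{equation}
\label{eq:invariant}
g_j(r)\vee f_1=(\lambda_jf_2q_r)\vee f_1 .
\end{equation}
For $r=0$ we have $g_j(0)=\lambda_jf_2$.

Assume the claim for some $r<T$. A rational leader $j$ of round $T-r-1$ gets $f_1$ by including and $g_j(r)$ by censoring. By~\eqref{eq:invariant}, it censors exactly when $j\in\Gamma_r$. The myopic miner includes. Hence $x_1$ survives the round with probability $\lambda(\Gamma_r)$.
\begin{itemize}[leftmargin=*]
\item If $j\in\Gamma_r$, then $g_j(r)=\lambda_jf_2q_r$, so
\[
g_j(r+1)=\lambda(\Gamma_r)\,g_j(r)=\lambda_jf_2q_{r+1}.
\]
\item If $j\notin\Gamma_r$, then $g_j(r)\leq f_1$ and $\lambda_j+\lambda(\Gamma_r)\leq1$, so
\[
g_j(r+1)=\lambda_jf_1+\lambda(\Gamma_r)\,g_j(r)\leq f_1 .
\]
Also $\lambda_jf_2q_{r+1}\leq\lambda_jf_2q_r\leq f_1$.
\end{itemize}
In both cases~\eqref{eq:invariant} holds for $r+1$. Finally, $C$ occurs when $x_1$ survives rounds $0,\ldots,T-1$, so $P(C)=\prod_{r<T}\lambda(\Gamma_r)=q_T$.\qed

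\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

By Lemma~\ref{lem:rule}, it only remains to evaluate~\eqref{eq:q}. If $f_1=0$ or $S_{\ell+1}=1$, then $\Gamma_r=\{1,\ldots,m\}$ and $q_r=S_1^r$ for all $r$. This is the statement with $\rho_j=\infty$.

Otherwise, $q_r$ is non-increasing and $q_r\leq S_{\ell+1}^r\to0$. Let $r_j$ be the least $r$ with $\lambda_jf_2q_r\leq f_1$, and put $r_0=0$. Then $j\in\Gamma_r$ exactly when $r<r_j$, so miner $j$ censors exactly from round $T-r_j$ on. Since $r_1\leq\ldots\leq r_m$, we have $\Gamma_r=\{j,\ldots,m\}$ for $r_{j-1}\leq r<r_j$. Thus
\begin{equation}
\label{eq:product}
q_r=S_j^{\,r-r_{j-1}}\prod_{i=1}^{j-1}S_i^{\,r_i-r_{i-1}}\qquad(r_{j-1}\leq r\leq r_j),
\end{equation}
and $q_r=0$ for $r>r_m$. As $P(C)=q_T$, this is the theorem with $r_j$ in place of $\ceil{\rho_j}$.

We check that $r_j=\ceil{\rho_j}$. Both vanish for $j\leq\ell$. Let $j>\ell$, so that $r_j\geq1$ and $0<S_j<1$, and assume equality for all smaller indices. By~\eqref{eq:product} at $r=r_j$, formula~\eqref{eq:rho} says precisely that
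\[
\lambda_jf_2q_{r_j}=f_1\,S_j^{\,r_j-\rho_j}.
\]
Miners $j,\ldots,m$ all lie in $\Gamma_{r_j-1}$, so $q_{r_j}\geq S_jq_{r_j-1}$. The definition of $r_j$ therefore gives
\[
f_1S_j<\lambda_jf_2q_{r_j}\leq f_1 .
\]
Hence $0\leq r_j-\rho_j<1$, that is, $r_j=\ceil{\rho_j}$.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}
\label{proof:worst}

By Lemma~\ref{lem:rule}, $P(C)>0$ exactly when $\Gamma_{T-1}\neq\varnothing$, that is, when $\kappa\lambda_mq_{T-1}>1$. Note also that $q_r\leq a^r$.

Suppose that $P(C)>0$ and $\lambda_m\leq1/2$. Then $m\in\Gamma_{T-1}\subseteq\Gamma_{T-2}$, and there are two cases.
\begin{itemize}[leftmargin=*]
\item If $\Gamma_{T-2}$ also contains $m-1$, then $\kappa\lambda_{m-1}>a^{2-T}$ and $\kappa\lambda_m>a^{1-T}$. Adding these and using $\lambda_{m-1}+\lambda_m\leq a$ gives $\kappa>(1+a)a^{-T}$.
\item Otherwise $\Gamma_{T-2}=\{m\}$, so $1<\kappa\lambda_m^2q_{T-2}\leq\kappa a^{T-2}/4$. For $a\geq2/3$ we have $4a^2>1+a$, so again $\kappa>(1+a)a^{-T}$.
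\end{itemize}

Conversely, let $\kappa>(1+a)a^{-T}$. Take $\lambda_1=a^2/(1+a)$ and $\lambda_2=a/(1+a)$, which satisfy $\lambda_1+\lambda_2=a$ and $\lambda_1\leq\lambda_2\leq1/2$. For $r\leq T-2$ we have $\kappa\lambda_1a^r>1$, so inductively $\Gamma_r=\{1,2\}$ and $q_{r+1}=a^{r+1}$. Thus $\kappa\lambda_2q_{T-1}=\kappa a^T/(1+a)>1$, and $P(C)>0$.\qed

\end{document}
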